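# Demiclosedness and memory in gradient projection methods in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for gradient projection methods usually identify the limit through a demiclosedness hypothesis. Methods that store all their past half-spaces need only closedness in the norm topology. We determine exactly how much memory this weaker hypothesis requires in a separable infinite-dimensional Hilbert space, for deterministic methods that form affine combinations of stored points and observe their mutual distances. Any memory bound tending to infinity allows strong convergence to the nearest solution. If the memory returns infinitely often below a fixed bound, then some closed sequence of valid half-spaces, depending on the method, keeps all iterates in a hyperplane at distance one from the solution. For regular methods, a class containing the relaxed, Halpern and Haugazeau iterations, these half-spaces come from Polyak-type steps on a single nonconvex $C^1$ function satisfying the acute angle condition of Vuong, Strodiot and Nguyen. Regularity cannot simply be omitted: for a fixed continuous cutter, a method that repeats its evaluations converges, in exact arithmetic, with a four-dimensional memory.

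**Keywords:** gradient projection method; split equality problem; demiclosedness; limited memory; lower bounds; strong convergence

**AMS Subject Classifications:** 47J25; 47H09; 65K05; 90C60

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2,H_3$, nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, and bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$. The *split equality problem* of Moudafi [1] is to

$$(SEP)\qquad \text{find } (x,y)\in C\times Q \text{ with } Ax=By.$$

The choice $B=I$ gives the *split feasibility problem* of Censor and Elfving [2], for which López et al. [3] introduced a stepsize that requires no operator norm. Vuong, Strodiot and Nguyen [4] treated both problems as the search for a zero of a nonnegative convex $C^1$ function $f$ in a closed convex set $S$. They studied the iteration

$$z_{k+1}=P_S\Big(z_k-\rho_k\frac{f(z_k)}{\|\nabla f(z_k)\|^2}\nabla f(z_k)\Big),\qquad \rho_k\in(0,4),\tag{1}$$

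together with a half-space relaxation and a strongly convergent version based on Halpern's scheme [5]. Their analysis rests on the acute angle condition

$$(C1)\qquad \langle\nabla f(z),z-z^*\rangle\ge 2f(z)\quad\text{for every solution } z^*.$$

The proofs in [4] have two parts. First, (C1) turns each gradient into a half-space containing the solutions, and this drives the residuals to zero. Second, weak cluster points are shown to be solutions. It is the second part that uses the convexity of $f$, through weak lower semicontinuity. For the relaxed method it also uses the boundedness of subdifferentials on bounded sets.

These are forms of *demiclosedness*. A hypothesis of this kind also appears in the weak-to-strong principle of Bauschke and Combettes [6], which is built on Haugazeau's method [7], in viscosity methods for quasi-nonexpansive mappings [8], and in split common fixed point methods [9].

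One family of methods does without it. The shrinking projection method [10] projects the starting point onto the intersection of all the half-spaces found so far. Bauschke, Chen and Wang [11] showed that such a method needs only closedness in the norm topology. However, it stores one more vector at each iteration, whereas the methods of Halpern and Haugazeau store a single anchor. In finite dimension, old half-spaces can be aggregated into one without losing convergence, as in [7] and in bundle methods [12]. Can some rule for aggregating, discarding, extrapolating or restarting do the same in Hilbert space? In particular, is there an iteration with bounded memory for which (C1) alone is enough?

We answer these questions for deterministic methods that form affine combinations of stored points, with coefficients depending arbitrarily on all the distances observed so far. Memory is the dimension of the affine hull of the stored points, and scalars are free.

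1. Any memory bound $m_k\ge1$ with $m_k\to\infty$ suffices for strong convergence under closedness alone (Theorem 3.1).
2. Every method whose memory returns infinitely often below a fixed bound fails, even weakly, on some closed sequence of valid half-spaces (Theorem 4.1). This is the main result. Here the half-space may depend on the iteration as well as on the query point, as in the relaxed scheme of [4].
3. If the method is also regular in the sense of Section 5, it fails on one fixed nonconvex $C^1$ function that satisfies (C1) everywhere and has a unique zero (Theorem 5.1).
4. For a fixed continuous cutter, a method that recomputes old vectors instead of storing them converges strongly with memory four (Theorem 5.3). Thus Theorem 5.1 does not extend to all methods.

The lower bounds concern the removal of demiclosedness. They do not affect convex problems satisfying the assumptions of [4].

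Hundal's example [13], recently simplified by Bauschke and Tung [14], shows that one particular iteration may converge only weakly. From such examples we borrow the idea of moves that are square summable but not summable. From Nemirovsky and Yudin [15] we borrow that of a resisting oracle. The memory lower bounds known to us are of different kinds. Those in [16,17] trade bits against oracle calls in finite dimension, and those in [18,19] concern splitting schemes with fixed coefficients. We know of no earlier result in which bounded memory prevents convergence for arbitrary adaptive coefficients.

Section 2 describes the model. Section 3 gives the method with slowly growing memory and applies it to (SEP). The lower bound is proved in Section 4, fixed functions and operators are treated in Section 5, and Section 6 concludes.

## 2. Preliminaries

Throughout, $H$ is a separable infinite-dimensional real Hilbert space and $P_D$ is the projection onto a nonempty closed convex set $D$. For subspaces $U\subset G$ we write $G\ominus U=G\cap U^\perp$.

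A mapping $T:H\to H$ with $\operatorname{Fix}T\neq\emptyset$ is a *cutter* if

$$\langle Tz-z,\,z^*-Tz\rangle\ge0\qquad\text{for all } z\in H,\ z^*\in\operatorname{Fix}T.$$

Its fixed point set is then an intersection of closed half-spaces. A cutter is *fixed-point closed* if $z_n\to z$ and $Tz_n-z_n\to0$ imply $Tz=z$. Continuous cutters have this property.

Let $\mathcal F$ be the class of nonnegative $C^1$ functions on $H$, convex or not, that have a zero and satisfy (C1) for all $z\in H$ and all zeros $z^*$. For $f\in\mathcal F$ put

$$T_fz=z-\frac{2f(z)}{\|\nabla f(z)\|^2}\nabla f(z)\quad\text{if } f(z)>0,\qquad T_fz=z\quad\text{otherwise}.$$

For $S=H$, iteration (1) reads $z_{k+1}=z_k+\frac{\rho_k}{2}(T_fz_k-z_k)$.

**LEMMA 2.1** *If $f\in\mathcal F$, then $T_f$ is a continuous cutter whose fixed points are the zeros of $f$.*

*Proof* If $f(z)>0$, then $\nabla f(z)\ne0$ by (C1), so $T_f$ is defined and continuous near $z$. The vector $u=T_fz-z$ is nonzero, and (C1) gives $\langle u,z^*-z\rangle\ge\|u\|^2$ for every zero $z^*$. This is the cutter inequality. It implies $\|T_fz-z^*\|\le\|z-z^*\|$, which gives continuity at the zeros. ∎

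**DEFINITION 2.2** A *method* starts from a given finite list $\mathcal M_0$ of points of $H$. At iteration $k$ it holds a finite list $\mathcal M_k$, whose first entry $z_k$ is the *query point*. It receives an *answer* $p_k\in H$ and observes the mutual distances of the points of $(\mathcal M_k,p_k)$. It then forms a list $\mathcal M_{k+1}$ of affine combinations of these points. The length of this list and the coefficients are arbitrary functions of all the distances observed so far.

We denote by $V_k$ the affine hull of $\mathcal M_k$ and call $\dim V_k$ the *memory* at iteration $k$. The *output* at iteration $k$ is a designated entry of $\mathcal M_k$.

Distances determine the inner products of differences of points. The coefficients need not be positive, bounded or continuous. The definition therefore allows self-adaptive steps, anchors, inertia, extragradient steps, Anderson extrapolation, aggregation of half-spaces and restarts. It excludes access to the coordinates in a fixed basis, which would allow vectors to be stored as scalars.

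A *run* is the sequence generated by a method from some choice of answers. Put

$$u_k=p_k-z_k,\qquad \Pi_k=\{z\in H:\langle u_k,z-p_k\rangle\ge0\},$$

so that $p_k=P_{\Pi_k}z_k$. Given a nonempty closed convex solution set $\Gamma$, we consider two conditions.

- **(D1)** The run is *consistent*: $\Gamma\subset\Pi_k$ for all $k$.
- **(D2)** The run is *closed*: if $z_{k_j}\to\bar z$ and $u_{k_j}\to0$ along a subsequence, then $\bar z\in\Gamma$.

Demiclosedness is (D2) with $z_{k_j}\rightharpoonup\bar z$ in place of $z_{k_j}\to\bar z$. A method need only be defined on runs that are consistent with some nonempty set.

*Applying* a method to a cutter $T$ means taking $p_k=Tz_k$. If $T$ is fixed-point closed, the run satisfies (D1) and (D2) with $\Gamma=\operatorname{Fix}T$. Applying a method to $f\in\mathcal F$ means applying it to $T_f$.

## 3. A projection method with slowly growing memory

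The upper bound is a simple interpolation between Haugazeau's method [6,7] and the methods of [10,11]. We retain an arbitrarily sparse subsequence of Haugazeau's aggregate half-spaces.

**ALGORITHM 1**

**Step 1.** Choose $w\in H$ and $\mathcal K\subset\mathbb N$. Put $z_0=w$ and $k=0$.

**Step 2.** Obtain the answer $p_k$ at $z_k$, and define $W_k=\{z:\langle z_k-w,z-z_k\rangle\ge0\}$.

**Step 3.** Compute $z_{k+1}=P_{D_k}w$, where

$$D_k=\Pi_k\cap W_k\cap\bigcap_{j\in\mathcal K,\ j<k}W_j .$$

**Step 4.** Increase $k$ by one and return to Step 2.

By the optimality conditions, $z_{k+1}-w$ is a nonnegative combination of $u_k$, $z_k-w$ and the vectors $z_j-w$ with $j\in\mathcal K$, $j<k$. The multipliers can be computed from inner products. Hence Algorithm 1 is a method with output $z_k$ and memory

$$\dim V_k\le1+|\mathcal K\cap[0,k)|.\tag{2}$$

For $\mathcal K=\emptyset$ it is Haugazeau's method.

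**THEOREM 3.1** *In every run satisfying (D1), Algorithm 1 is well defined, $z_{k+1}-z_k\to0$ and $u_k\to0$. If moreover $\mathcal K$ is infinite and (D2) holds, then $z_k\to P_\Gamma w$. For any positive integers $m_k\to\infty$, an infinite $\mathcal K$ can be chosen so that $\dim V_k\le m_k$ for all $k$.*

*Proof* We have $W_0=H$. If $\Gamma\subset W_j$ for $j\le k$, then $\Gamma\subset D_k$, and $D_k\subset W_{k+1}$ by the characterization of the projection. So the algorithm is well defined, and $e_k=\|z_k-w\|^2$ is at most $\operatorname{dist}(w,\Gamma)^2$.

If $j=k-1$, or if $j\in\mathcal K$ and $j<k$, then $z_k\in W_j$, and therefore

$$\|z_k-z_j\|^2\le e_k-e_j.\tag{3}$$

Thus $e_k$ increases to a finite limit $e_\infty$ and $z_{k+1}-z_k\to0$. Since $z_{k+1}\in\Pi_k$, we also have $\|u_k\|\le\|z_{k+1}-z_k\|\to0$.

Let $\mathcal K$ be infinite. By (3), for each $j\in\mathcal K$ all later iterates lie within $(e_\infty-e_j)^{1/2}$ of $z_j$. Hence $\{z_k\}$ is a Cauchy sequence. Its limit belongs to $\Gamma$ by (D2) and is within $\operatorname{dist}(w,\Gamma)$ of $w$, so it equals $P_\Gamma w$.

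Finally, choose $\mathcal K=\{k_1<k_2<\cdots\}$ such that $m_k\ge i+1$ for all $k>k_i$, and use (2). ∎

For (SEP), suppose that $C=\operatorname{Fix}T_1$ and $Q=\operatorname{Fix}T_2$ for fixed-point closed cutters $T_1$ and $T_2$. These may be projections, or mappings $(I+N)/2$ with $N$ continuous and quasi-nonexpansive. They may also be subgradient projections for continuous convex functions, with no assumption of boundedness on bounded sets. Indeed, if $T_1$ is the subgradient projection for $c$ using $\xi\in\partial c(x)$, then $c(x)\le\|\xi\|\,\|T_1x-x\|$, and $\partial c$ is locally bounded.

**ALGORITHM 1-SEP** Let $f(x,y)=\frac12\|Ax-By\|^2$. Run Algorithm 1 in $H_1\times H_2$. At $z_k=(x_k,y_k)$, take as $p_k$ whichever of $T_fz_k$ and $(T_1x_k,T_2y_k)$ is farther from $z_k$.

**PROPOSITION 3.2** *If (SEP) has a solution and $\mathcal K$ is infinite, then Algorithm 1-SEP converges strongly to the solution nearest to $w$.*

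*Proof* Lemma 2.1 and Theorem 3.1 use neither separability nor infinite dimension. The function $f$ satisfies (C1) with equality. Hence $T_f$ and $T_1\times T_2$ are fixed-point closed cutters, and their common fixed points are the solutions. This gives (D1). If $u_{k_j}\to0$, then the displacements of both cutters tend to zero along the subsequence, which gives (D2). ∎

## 4. Methods with bounded memory

We now consider methods with the following property.

- **(M)** There is an integer $m$ such that, in every consistent run, $\dim V_k\le m$ for infinitely many $k$.

Besides bounded memory, (M) covers restarts with cycles of unbounded length.

**THEOREM 4.1** *For every method satisfying (M), there are a point $z^*\in H$, a closed affine hyperplane $X$ with $\operatorname{dist}(z^*,X)=1$, and a run such that*

*(a) Conditions (D1) and (D2) hold with $\Gamma=\{z^*\}$;*

*(b) $V_k\subset X$ for all $k$.*

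*In particular, $z^*$ is not a weak cluster point of the outputs.*

The oracle in the proof maintains a slowly shrinking sphere. It answers with a point of the sphere whose tangent hyperplane contains the whole memory. The method observes the radii, but it cannot observe how a new direction is related to directions that it has forgotten. We can therefore choose all the radii first, and then choose the directions knowing all the future coefficients.

**The family of runs.** Fix the method. Since it commutes with translations, we may place the origin at a point at distance one from $V_0$. Choose a unit vector $z^*$ orthogonal to all the points of $\mathcal M_0$, and put

$$X=\{z^*\}^\perp,\qquad U_k=\operatorname{span}\mathcal M_k.$$

Let $\mathcal T$ be the set of strictly increasing sequences $\tau=(\tau_k)_{k\ge0}$ in $(1,2)$. Write $\tau_{-1}=1$ and $\tau_\infty=\lim\tau_k$.

Given $\tau\in\mathcal T$, we generate a run in which $U_k\subset X$ and there is a vector $\nu_k\in U_k$, necessarily unique, with

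$$\langle\nu_k,v\rangle=1\quad\text{for all } v\in V_k,\qquad \|\nu_k\|^2\le\tau_{k-1}.\tag{4}$$

For $k=0$ take $\nu_0=P_{V_0}0$. At iteration $k$, choose any unit vector $n_k\in X\ominus U_k$ and put

$$\zeta_k=\nu_k+\sqrt{\tau_k-\|\nu_k\|^2}\;n_k,\qquad p_k=\zeta_k/\tau_k,\qquad E_k=U_k\oplus\mathbb Rn_k.$$

Then $p_k\in E_k\setminus U_k$ and $U_{k+1}\subset E_k$. The functional $\langle\zeta_k,\cdot\rangle$ equals one on $V_k$ and at $p_k$, hence also on $V_{k+1}$. So (4) holds at the next iteration with $\nu_{k+1}=P_{U_{k+1}}\zeta_k$. Moreover,

$$\langle p_k,v\rangle=\|p_k\|^2=\frac1{\tau_k},\qquad \|v\|^2=\|v-p_k\|^2+\frac1{\tau_k}\qquad(v\in V_k\cup V_{k+1}).\tag{5}$$

In particular $\langle u_k,p_k\rangle=0=\langle u_k,z^*\rangle$. Thus the run satisfies (D1) with $\Gamma=\{z^*\}$, and it satisfies (b). We call it a *realization* of $\tau$. It remains to obtain (D2).

By (5), the Gram matrix of $(\mathcal M_k,p_k)$ is that of $\mathcal M_k$ bordered by the constant $1/\tau_k$. By induction, this matrix and the coefficients used at iteration $k$ depend only on $\tau_0,\dots,\tau_k$, and not on the vectors $n_j$.

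Consequently, for two realizations of $\tau$, matching the entries of $(\mathcal M_k,p_k)$ defines a linear isometry between their spaces $E_k$. It preserves $\nu_k$ and $n_k$, and the isometries for $k$ and $k+1$ agree on $U_{k+1}$. We use these isometries to transfer vectors between realizations. They also exist for $k<t$ when two sequences share their first $t$ terms.

**Paths and frames.** A *path* on an interval of integers is a sequence of vectors $v_k\in U_k$. Its length is $\ell(v)=\sum\|v_{k+1}-v_k\|$. An *$r$-frame* is a sequence of linear isometries $Y_k:\mathbb R^r\to U_k$. Its length is $\sum\|Y_{k+1}-Y_k\|$, in operator norm. Since $U_k+U_{k+1}\subset E_k$, transfer preserves these lengths.

Let $L$ be the subspace of limits of paths of finite length on intervals $[s,\infty)$. Suppose that $r$ such paths have orthonormal limits. They are then linearly independent for all large $k$, so $r\le m+1$ by (M). The Gram–Schmidt process is Lipschitz near an orthonormal system, so it turns them into an $r$-frame of finite length on some $[s,\infty)$. Conversely, such a frame converges to an isometry $Y_\infty:\mathbb R^r\to L$.

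It follows that the *rank*

$$r(\tau)=\dim L\le m+1$$

does not depend on the realization. For every $r(\tau)$-frame of finite length on $[s,\infty)$, the range of $Y_\infty$ is $L$. Hence the number

$$\kappa(\tau)=\limsup_k\|P_L\nu_k\|^2=\limsup_k\|Y_k^*\nu_k\|^2\tag{6}$$

does not depend on the realization either. By (4), $\kappa(\tau)\le\tau_\infty$.

The first lemma chooses the radii.

**LEMMA 4.2** *There is $\tau\in\mathcal T$ with $\kappa(\tau)<\tau_\infty$.*

*Proof* Suppose that $\kappa(\tau)=\tau_\infty$ for all $\tau$. In particular, all ranks are positive.

Let $\sigma$ be a finite strictly increasing sequence in $(1,2)$, and let $b\in(1,2]$ exceed its terms. The *box* $[\sigma,b]$ is the nonempty set of all $\tau\in\mathcal T$ that begin with $\sigma$ and have all their terms below $b$. Since the ranks are bounded, we can choose a box $\mathcal B=[\sigma_0,b]$ for which

$$r=\min_{\tau\in\mathcal B}r(\tau)$$

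is as large as possible. Every box contained in $\mathcal B$ then contains a sequence of rank exactly $r$. We shall construct a member of $\mathcal B$ of smaller rank.

Choose $1<b_0<b_1<\cdots<b$, with $b_0$ above the terms of $\sigma_0$, such that

$$\delta_i=\sqrt{b_i-b_{i-1}}=c/i\qquad(i\ge1)$$

for some $c>0$. Suppose that $\sigma_{i-1}$ extends $\sigma_0$, has $s=s_{i-1}$ terms, and has all its terms below $b_{i-1}$. Append the term $b_i-\delta_i^2/4$ to obtain $\sigma'$. Choose $\tau\in[\sigma',b_i]$ of rank $r$, and fix a realization of it.

Let $Y$ be an $r$-frame of finite length on $[s,\infty)$, and put

$$\gamma_k=\big(b_i-\|Y_k^*\nu_k\|^2\big)^{1/2}.$$

By (4), $\gamma_s\ge\delta_i$. Since $\kappa(\tau)=\tau_\infty>b_i-\delta_i^2/4$, formula (6) gives $\gamma_k<\delta_i/2$ for some $k$.

The vector $\zeta_k+\sqrt{b_i-\tau_k}\,z^*$ has norm $\sqrt{b_i}<\sqrt2$. Its projections onto $U_k$ and $U_{k+1}$ are $\nu_k$ and $\nu_{k+1}$. So its distances to the ranges of $Y_k$ and $Y_{k+1}$ are $\gamma_k$ and $\gamma_{k+1}$, and

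$$|\gamma_{k+1}-\gamma_k|\le\sqrt2\,\|Y_{k+1}-Y_k\|.$$

Thus every $r$-frame on $[s,\infty)$ has length greater than $\delta_i/3$.

There is $s_i>s$ such that every $r$-frame on $[s,s_i]$ already has length greater than $\delta_i/3$. Otherwise, since each $U_k$ is finite-dimensional, a diagonal extraction would give an $r$-frame on $[s,\infty)$ of length at most $\delta_i/3$. Define $\sigma_i=(\tau_0,\dots,\tau_{s_i-1})$.

The union of the $\sigma_i$ belongs to $\mathcal B$. For this sequence, every $r$-frame on $[s_{i-1},s_i]$ has length greater than $\delta_i/3$, since this property depends only on $\sigma_i$. As $\sum\delta_i=\infty$, no $r$-frame on an interval $[s,\infty)$ has finite length. The rank is therefore less than $r$, a contradiction. ∎

The second lemma chooses the directions.

**LEMMA 4.3** *Every $\tau\in\mathcal T$ has a realization such that*

$$\limsup_k\|P_{U_k}x\|\le\|P_Lx\|\qquad\text{for all } x\in X,\tag{7}$$

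*and such that $z_{k+1}\notin\{z_0,\dots,z_k\}$ whenever $z_{k+1}\notin V_k$.*

*Proof* If $z_{k+1}\notin V_k$, then $p_k$ has a nonzero coefficient in $z_{k+1}$. The coefficients do not depend on $n_k$, so the last requirement excludes only finitely many values of $n_k$. Below there are always infinitely many admissible values, and we choose one that is not excluded.

Fix an $r(\tau)$-frame $Y$ of finite length on some $[s_0,\infty)$, with $Y_k=0$ if $r(\tau)=0$. Let $\varepsilon_s$ be its length on $[s,\infty)$. Then $\varepsilon_s\to0$, and $\|Y_\infty-Y_s\|\le\varepsilon_s$ in every realization.

*Claim.* Suppose that $n_0,\dots,n_{s-1}$ have been chosen, where $s\ge s_0$. Let $F$ be a finite-dimensional subspace with $U_s\subset F\subset X$, and put $G=U_s\oplus(X\ominus F)$. Let $a\in U_s$ be a unit vector with $Y_s^*a=0$, and let $\varepsilon_s<\delta<1$. Then one can choose $t>s$ and $n_s,\dots,n_{t-1}\in G$ so that

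$$\|P_{U_t}a\|\le2\sqrt\delta.\tag{8}$$

We prove the claim in three steps and then deduce (7).

(i) Complete the realization provisionally in any way. We have $\|P_La\|=\|(Y_\infty-Y_s)^*a\|\le\varepsilon_s$. A path $v$ of finite length on $[s,\infty)$ has a limit $v_\infty\in L$, so

$$\langle a,v_s\rangle=\langle a-P_La,v_s-v_\infty\rangle+\langle P_La,v_s\rangle\le\ell(v)+\varepsilon_s\|v_s\|.\tag{9}$$

It follows that, for some $t>s$, every path on $[s,t]$ satisfies

$$\langle a,v_s\rangle\le\delta\|v_s\|+\sum_{k=s}^{t-1}\|v_k-v_{k+1}\|.\tag{10}$$

Indeed, a path violating (10) can be scaled so that $\|v_s\|=1$, and its length is then less than one. If such paths existed for all $t$, a diagonal extraction would give a path on $[s,\infty)$ with $\|v_s\|=1$ and $\langle a,v_s\rangle\ge\delta+\ell(v)$. This contradicts (9).

(ii) The linear map $v\mapsto(v_s,v_s-v_{s+1},\dots,v_{t-1}-v_t)$ embeds the paths on $[s,t]$ in $U_s\times E_s\times\dots\times E_{t-1}$. Give this product the weighted sum norm appearing in (10). The Hahn–Banach theorem yields $d\in U_s$ and $g_k\in E_k$, with $\|d\|\le\delta$ and $\|g_k\|\le1$, such that

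$$\langle a,v_s\rangle=\langle d,v_s\rangle+\sum_{k=s}^{t-1}\langle g_k,v_k-v_{k+1}\rangle$$

for every path. Compare the terms in each $v_k$, and then multiply all the $g_k$ by $1-\delta$. We obtain vectors $g_k\in E_k$ with $\|g_k\|<1$ and

$$P_{U_s}g_s=(1-\delta)(a-d),\qquad P_{U_k}g_k=P_{U_k}g_{k-1}\quad(s<k<t),\qquad P_{U_t}g_{t-1}=0.\tag{11}$$

These relations and the numbers $c_k=\langle g_k,n_k\rangle$ are preserved by transfer to any realization with the same $n_0,\dots,n_{s-1}$.

(iii) Add a vector of $X\ominus F$ to $(1-\delta)(a-d)$ to obtain a unit vector $e\in G$. Then $P_{U_s}e=P_{U_s}g_s$. We now choose the actual directions so that all the $g_k$ become projections of this single vector.

Suppose that $s\le k<t$, $U_k\subset G$ and $P_{U_k}e=P_{U_k}g_k$. Then

$$\|e-P_{U_k}e\|^2=1-\|P_{U_k}g_k\|^2>c_k^2.$$

Since $G\ominus U_k$ is infinite-dimensional, it contains infinitely many unit vectors $n_k$ with $\langle e,n_k\rangle=c_k$. Any such choice gives $U_{k+1}\subset G$ and $P_{E_k}e=g_k$. Hence $P_{U_{k+1}}e=P_{U_{k+1}}g_k$. By (11), the induction continues and ends with $P_{U_t}e=0$.

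Finally, $\langle e,a\rangle\ge(1-\delta)^2\ge1-2\delta$. Therefore $\|P_{U_t}a\|\le\|a-e\|\le2\sqrt\delta$, and the claim is proved.

(iv) Let $(x_i)_{i\ge1}$ be a sequence each of whose tails is dense in the unit sphere of $X$. Choose $s_1\ge s_0$ with $\varepsilon_{s_1}<1/2$, and choose the first $s_1$ directions. Put $F_0=\{0\}$. At stage $i$, define

$$F_i=F_{i-1}+U_{s_i}+\mathbb Rx_i,\qquad G_i=U_{s_i}\oplus(X\ominus F_i),\qquad \delta_i=\varepsilon_{s_i}+\frac1{i+2}.$$

Write $P_{U_{s_i}}x_i=Y_{s_i}Y_{s_i}^*x_i+a_i$, so that $\|a_i\|\le1$ and $Y_{s_i}^*a_i=0$. Apply the claim to $a_i/\|a_i\|$. It gives $s_{i+1}>s_i$ and directions in $G_i$ with $\|P_{U_{s_{i+1}}}a_i\|\le2\sqrt{\delta_i}$. If $a_i=0$, simply take one step with a direction in $G_i$.

We have $G_{i+1}\subset G_i$, so $U_k\subset G_i$ for all $k\ge s_i$. Consequently

$$P_{U_k}x=P_{U_k}P_{U_{s_i}}x\qquad(x\in F_i,\ k\ge s_i).$$

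Use this for $x_i\in F_i$, and then at the next stage for $a_i\in F_{i+1}$. For $k\ge s_{i+1}$ we obtain

$$\|P_{U_k}x_i\|\le\|Y_{s_i}^*x_i\|+2\sqrt{\delta_i}\le\|P_Lx_i\|+\varepsilon_{s_i}+2\sqrt{\delta_i}.$$

Since $\delta_i\to0$, inequality (7) follows by density. ∎

*Proof of Theorem 4.1* Take $\tau$ from Lemma 4.2 and its realization from Lemma 4.3. Suppose that $z_{k_j}\to\bar z$ and $u_{k_j}\to0$. By (5), $\|\bar z\|^2=1/\tau_\infty$. Since $z_{k_j}\in U_{k_j}$, inequality (7) gives

$$\|\bar z\|=\lim_j\|P_{U_{k_j}}\bar z\|\le\|P_L\bar z\|,$$

so $\bar z\in L$. By (4), $\langle P_L\nu_{k_j},\bar z\rangle=\langle\nu_{k_j},\bar z\rangle\to1$. Hence $\kappa(\tau)\ge\|\bar z\|^{-2}=\tau_\infty$, contrary to the choice of $\tau$. No such subsequence exists, and (D2) holds. ∎

*Remark 1* The relaxed scheme of [4] uses convex functions $f_k$, linked to a convex function $f$ by an inequality $f(z_k)\le Mf_k(z_k)$. The run above has this form, except that $f$ is only continuous. Take $f_k=\frac12\operatorname{dist}(\cdot,\Pi_k)^2$ and $f=\frac12g^2$, where

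$$g(z)=\min\Big\{\|z-z^*\|,\ \inf_k\big(\|u_k\|+\|z-z_k\|\big)\Big\}.$$

Each $f_k$ is convex, is of class $C^1$ and satisfies (C1). The function $g$ is Lipschitz and vanishes only at $z^*$, and $f(z_k)\le f_k(z_k)$.

## 5. The case of a fixed function or operator

We call a method *regular* if it has the following properties in every consistent run.

- **(R1)** If $p_k\notin V_k$, then $z_{k+1}\notin V_k$.
- **(R2)** For some $\theta\in[0,1)$, one has $\|z_{k+1}-p_k\|\le\theta\|z_k-p_k\|+o(1)$.

Thus the next query uses the last answer and, up to a vanishing term, moves towards it.

For example, consider

$$z_{k+1}=\alpha_kw+(1-\alpha_k)\Big(z_k+\frac{\rho_k}2u_k\Big),\tag{12}$$

where $\alpha_k\in[0,1)$, $\alpha_k\to0$ and $\inf_k\rho_k(4-\rho_k)>0$. This contains Algorithms 1 and 3 of [4] with $S=H$. The coefficient of $p_k$ is nonzero, so (R1) holds. In a consistent run $\{z_k\}$ and $\{p_k\}$ are bounded, so (R2) holds with $\theta=\sup_k|1-\rho_k/2|$.

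Our Algorithm 1 is also regular, for every $\mathcal K$. Theorem 3.1 gives (R2) with $\theta=0$. If $p_k\notin V_k$ and $z_{k+1}\in V_k$, then the multiplier of $\Pi_k$ vanishes. In that case $z_{k+1}$ is the projection of $w$ onto the intersection of the remaining half-spaces, which is $z_k$. This is impossible because $z_k\notin\Pi_k$.

**THEOREM 5.1** *For every regular method satisfying (M), there is $f\in\mathcal F$ with a unique zero $z^*$ such that, when the method is applied to $f$, all its stored points lie in a closed affine hyperplane at distance one from $z^*$. Along this run,*

$$f(z_k)=\tfrac12\|u_k\|^2\to0,\qquad\nabla f(z_k)=-u_k.\tag{13}$$

*Proof* Take the run constructed for Theorem 4.1. By (5),

$$\|u_{k+1}\|^2=\|z_{k+1}\|^2-\frac1{\tau_{k+1}}=\|z_{k+1}-p_k\|^2+\frac1{\tau_k}-\frac1{\tau_{k+1}}.$$

Condition (R2) gives $\|u_{k+1}\|\le\theta\|u_k\|+o(1)$, so $u_k\to0$. By (5) and the proof of Theorem 4.1, $\{z_k\}$ is bounded and has no strong cluster point. By (R1) and Lemma 4.3, its terms are distinct. Since they lie in $X$, the unit vectors

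$$\omega_k=\frac{z_k-z^*}{\|z_k-z^*\|}$$

are also distinct and have no strong cluster point.

Fix a smooth function $\beta:[0,\infty)\to[0,1]$ that equals one near zero, is positive on $[0,1)$ and vanishes on $[1,\infty)$. For a unit vector $\omega$ and $\eta>0$, put

$$b_{\omega,\eta}(v)=\beta\Big(\eta^{-2}\Big\|\frac v{\|v\|}-\omega\Big\|^2\Big)\qquad(v\ne0).$$

The product of $b_{\omega,\eta}$ with a continuous quadratic form, extended by zero at the origin, is of class $C^1$. It is positively homogeneous of degree two, and its gradient is bounded on bounded sets.

Choose $\eta_k\to0$ with $0<\eta_k\le\inf_{j\ne k}\|\omega_j-\omega_k\|$. Since $u_k\ne0$, we may define

$$\phi_k(v)=\chi_k(\|v\|)\,b_{\omega_k,\eta_k}(v)\,\frac{\langle u_k,v\rangle^2}{2\|u_k\|^2}.$$

Here $\chi_k$ is smooth, positive and nondecreasing, equals one on $[3/4,\infty)$, and is constant on $[0,1/2]$. We take this constant so small that $\phi_k$ and $\|\nabla\phi_k\|$ are at most $2^{-k}$ for $\|v\|\le1/2$. The sum $\sum\phi_k$ is locally finite away from the origin and converges uniformly, with its gradient, near the origin. It is therefore of class $C^1$.

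The complement of $\{\omega_k:k\ge0\}$ in the unit sphere is relatively open. By separability it is a countable union of caps $\{\omega:\|\omega-\omega_i'\|<\eta_i'\}$. Put

$$\psi_i(v)=c_i\,b_{\omega_i',\eta_i'}(v)\,\|v\|^2,$$

with $c_i>0$ so small that $\sum\psi_i$ and $\sum\nabla\psi_i$ converge uniformly on bounded sets. Define

$$f(z^*+v)=\sum_k\phi_k(v)+\sum_i\psi_i(v).$$

Each term is a nonnegative function, homogeneous of degree two, multiplied by a positive nondecreasing function of $\|v\|$. By Euler's identity, $f$ satisfies (C1) with respect to $z^*$.

By (5), $\langle u_k,z_k-z^*\rangle=-\|u_k\|^2\ne0$. So $\phi_k$ is positive on the open ray in direction $\omega_k$, and some $\psi_i$ is positive on each other open ray. Hence $z^*$ is the only zero of $f$, and $f\in\mathcal F$.

At $v=z_k-z^*$ every term except $\phi_k$ vanishes. These terms are nonnegative, so their gradients vanish too. Near this point, $\phi_k(v)=\langle u_k,v\rangle^2/(2\|u_k\|^2)$. This gives (13), and hence $T_fz_k=p_k$. Applying the method to $f$ therefore reproduces the run. ∎

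*Remark 2* By (13), the values and gradients of $f$ along the run contain no information beyond the answers. For (12), the stepsize in (1) equals $\rho_k/2$ and is bounded away from zero. Thus, with $S=H$, all the hypotheses of Theorems 3.1 and 5.1 of [4] other than convexity can hold while even weak convergence to a solution fails.

We can now state the exact threshold.

**COROLLARY 5.2** *Let $\{m_k\}$ be a sequence of positive integers, and consider methods with $\dim V_k\le m_k$ in every consistent run. The following are equivalent.*

*(a) $m_k\to\infty$.*

*(b) The outputs of some such method converge strongly to a point of $\Gamma$ in every run satisfying (D1) and (D2).*

*(c) The outputs of some such regular method converge strongly to a zero of $f$ for every $f\in\mathcal F$.*

*The equivalence remains true if (b) and (c) ask only for a weak cluster point that is a solution.*

*Proof* Under (a), Algorithm 1 gives (b) and (c), by Theorem 3.1 and Lemma 2.1. If (a) fails, every such method satisfies (M), and Theorems 4.1 and 5.1 apply. ∎

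Our last result shows that the word "regular" cannot be deleted from (c). A fixed operator gives the same answer twice, so vectors can be recomputed. The difficulty is to do this without storing intermediate results. We borrow an occupied register and restore it afterwards, an idea from register and catalytic computation [20,21]. Here it is made possible by rescaling and continuity. The resulting method relies on exact arithmetic and is not meant for practical use.

**THEOREM 5.3** *For each $w\in H$ there is a method with $\dim V_k\le4$ whose outputs converge strongly to $P_{\operatorname{Fix}T}\,w$ whenever it is applied to a continuous cutter $T:H\to H$.*

*Proof* Translate so that $w=0$, keep this point stored, and put $u=T-I$. A *program* is a finite sequence of moves

$$(a,b)\mapsto(a+t\,u(sb),\,b),\qquad(a,b)\mapsto(b,a),$$

with rational $s$ and $t$, applied to $(0,0)\in H\times H$. Enumerate the programs, and let $(a_j,b_j)$ be their results. The closure $\mathcal R$ of the set of results is invariant under these moves for all real $s$ and $t$. Define the closed linear subspace

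$$G=\{v\in H:(a+tv,b)\in\mathcal R\ \text{ for all } (a,b)\in\mathcal R,\ t\in\mathbb R\}.$$

We claim that $u(G)\subset G$. Let $v\in G$, $(a,b)\in\mathcal R$, $t\in\mathbb R$ and $M>0$. Multiples of $v$ may be added to either component. So the pairs

$$(a,\ b+Mv),\qquad\big(a+t\,u(v+b/M),\ b+Mv\big),\qquad\big(a+t\,u(v+b/M),\ b\big)$$

belong successively to $\mathcal R$. Letting $M\to\infty$ gives $(a+t\,u(v),b)\in\mathcal R$, which proves the claim.

All results of programs therefore lie in $G\times G$. Since $G\times\{0\}\subset\mathcal R$, the points $a_j$ form a dense subset of $G$.

Let $v_n$ be the point of least norm in

$$K_n=\{v:\langle u(a_j),v-Ta_j\rangle\ge0\ \text{ for } j\le n\}\supset\operatorname{Fix}T.$$

It is a linear combination of $u(a_1),\dots,u(a_n)$, so it lies in $G$. For $n'\ge n$ we have $\|v_{n'}-v_n\|^2\le\|v_{n'}\|^2-\|v_n\|^2$, and all these norms are at most $\operatorname{dist}(0,\operatorname{Fix}T)$. Hence $v_n$ converges to some $\bar v\in G\cap\bigcap_nK_n$.

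Membership in $K_j$ gives $\|u(a_j)\|\le\|\bar v-a_j\|$. By density and continuity, $u(\bar v)=0$. The bound on the norms then gives $\bar v=P_{\operatorname{Fix}T}0$.

It remains to approximate $v_n$ with four stored vectors. Two of them suffice to run any program. With a third, we can find the inner product of any two of the vectors $a_j$, $u(a_j)$: compute one, store it, reset the two working vectors and compute the other. Finitely many such inner products determine coefficients representing $v_n$, and also the distance $\|a_j-v_n\|$ for any given $j$.

For $n=1,2,\dots$, the method searches for $j$ with $\|a_j-v_n\|<1/n$. The search ends by density. It then recomputes $a_j$ and keeps it as its output in the fourth vector. All query points lie in the span of the working vectors, and the outputs converge to $\bar v$. ∎

## 6. Conclusions

For deterministic methods based on affine combinations and distances, demiclosedness can be replaced by closedness exactly when the memory bound tends to infinity. Arbitrarily slow growth gives strong convergence to the nearest solution. No rule of aggregation, extrapolation or restarting with a recurring memory bound guarantees even a weak cluster point that is a solution.

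For regular methods, the same threshold decides whether the acute angle condition (C1) is sufficient on its own. Without regularity, a fixed continuous cutter can be handled in bounded memory by recomputation.

Two questions remain open. The proof of Theorem 4.1 uses the future coefficients of the method, so it does not cover randomized methods facing an oracle that cannot anticipate their random choices. We also do not know whether the function in Theorem 5.1 can always be chosen with a Lipschitz gradient.
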